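# Local minimality in optimization with on-the-fly model hyperreduction: attraction to saddle points and a remedy for analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust-region methods that build hyperreduced models along the optimization path are intended to find local minima, but their convergence theory gives only first-order criticality. We show that the gap is real: the empirical quadrature trust-region method of Wen and Zahr can converge to a strict saddle from an open set of starting points.

We then close the gap for problems with analytic parameter dependence and uniformly stable hyperreduced models. Our method retains every snapshot in the basis and in the quadrature constraints, bounds the radius from below, and perturbs each trial point by a vanishing random amount. It needs one high-dimensional solve per iteration, and no offline phase or error estimator. Its models converge almost surely on the *entire* compact convex parameter domain. If each reduced subproblem is solved to a fixed fraction of its optimal decrease, then almost surely every limit point is a local minimizer, with no nondegeneracy assumption.

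For Kolmogorov widths of order $\exp(-bn^a)$, a variant with a fixed perturbation size of order $\varepsilon$ finds an $\varepsilon$-local minimizer with high probability. Its number of solves is polylogarithmic in $1/\varepsilon$ and in the number of parameters, and depends on the mesh only through the constants in the assumptions.

## 1. Introduction

Optimization problems governed by partial differential equations require many solves of a high-dimensional model (HDM). Projection-based reduced models lower this cost in two ways. Offline/online methods first train a model on the whole parameter domain. On-the-fly methods [1–6] train it only at parameters visited by the optimizer. Wen and Zahr [1] extended the convergence theory of the second approach to nonlinear systems hyperreduced by the empirical quadrature procedure (EQP) [7]. We call their algorithm EQP/TR.

The stated goal of [1] is convergence to a local minimum of the unreduced objective $f$. The theorem proved there is $\liminf_k\|\nabla f(\mu_k)\|=0$, and the convergence guarantees in [4–6] are also of first order. Global minimality is known in special cases, such as eigenvalue minimization, where the reduced objective is a lower bound [8]. For general systems there is an obstacle: a model trained along one path may contain no information about a descent direction that the path never takes.

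One might expect saddles to be harmless. Gradient descent with a small fixed step avoids strict saddles from almost every starting point [9], and random perturbations make the escape fast [10]. We show that neither property carries over to EQP/TR. Even where they hold, these results leave degenerate saddles untouched, and third-order methods [11] exclude only some of them.

Our remedy rests on an approximation theorem. For an analytic problem, snapshots along *any* slightly perturbed path eventually approximate the whole solution manifold, even if the path converges to a point. The contributions are:

1. **Global accuracy from local sampling** (Theorems 1 and 2). Under analyticity and stability, the hyperreduced objectives converge uniformly on the parameter domain.
2. **Convergence to local minimizers** (Theorem 3). If, in addition, subproblems are solved to a fixed fraction of their optimal decrease, then almost surely every limit point minimizes $f$ on a ball of prescribed radius. The minimum is global if that ball covers the domain.
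3. **Two mechanisms of failure** (Theorems 4 and 5). Training the quadrature only at the current center can make a strict saddle attracting. Truncating the basis can delay escape for a time exponential in the number of parameters. Both effects survive the perturbations.

To our knowledge, Theorem 3 is the first guarantee of local minimality for on-the-fly hyperreduction.

Several of our tools are known. The determinant estimate comes from the analysis of greedy reduced bases [12]. The small-value estimate is a Remez-type inequality, proved by the chord argument of Brudnyi and Ganzburg [13]; see [14] for analytic versions. Random training sets spread over the whole domain are analyzed in [15]. The idea that small perturbations can replace deliberate exploration appears in work on linear bandits [16].

Sections 2 and 3 define the models and state the approximation results. Section 4 gives the method and its convergence theory, and Section 5 gives the counterexamples. The appendices contain the assumptions and the proofs of the error estimates.

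## 2. Problem formulation

### 2.1. Governing equations

Let $\mathcal D\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most $2$. The system consists of elements $e=1,\dots,N_e$ with volumes $\omega_e>0$ that sum to one. A linear map $E_e$ extracts from a state $u\in\mathbb R^N$ the data used by element $e$, including neighbor data if needed. We use the state norm

$$\|u\|^2=\sum_e\omega_e|E_eu|^2 .$$

The residual and the quantity of interest are

$$r(u,\mu)[v]=\sum_e\omega_eF_e(E_eu,\mu)\cdot E_ev,\qquad j(u,\mu)=\sum_e\omega_eJ_e(E_eu,\mu).$$

This includes the unassembled form used in [1]. The state $u^\star(\mu)$ solves $r(u^\star(\mu),\mu)=0$.

### 2.2. Optimization formulation

We minimize $f(\mu)=j(u^\star(\mu),\mu)$ over $\mathcal D$. A *strict saddle* is an interior critical point at which the Hessian has a negative eigenvalue.

One HDM solve provides the state and all of its element contributions. We collect them in the *snapshot*

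$$Z(u,\mu)=\big(E_eu,\;F_e(E_eu,\mu),\;J_e(E_eu,\mu)\big)_{e=1}^{N_e},\qquad Z(\mu)=Z(u^\star(\mu),\mu).$$

The norm of a snapshot is the largest Euclidean norm of its $3N_e$ blocks.

Our analyticity assumption (Appendix A) bounds the $n$th derivatives of $Z$ by $Mn!R^{-n}$. The normalized Kolmogorov widths are

$$w_n=M^{-1}\inf_{\dim Y\le n}\ \max_{\mu\in\mathcal D}\operatorname{dist}(Z(\mu),Y).$$

## 3. Hyperreduction

### 3.1. Projection-based model reduction

Suppose states $u_0,\dots,u_k$ have been computed at parameters $\nu_0,\dots,\nu_k$. Unless stated otherwise, $u_i=u^\star(\nu_i)$. Let $W_k$ be a subspace that contains all of them. It may also contain adjoint or sensitivity snapshots.

Given weights $\rho_e\ge0$, define $\tilde r_k$ and $\tilde j_k$ by replacing $\omega_e$ with $\rho_e\omega_e$ in $r$ and $j$. The hyperreduced state $\tilde u_k(\mu)\in W_k$ and the model $m_k$ are given by

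$$\tilde r_k(\tilde u_k(\mu),\mu)[v]=0\quad\text{for all }v\in W_k,\qquad m_k(\mu)=\tilde j_k(\tilde u_k(\mu),\mu).$$

### 3.2. An empirical quadrature procedure with memory

The weights minimize $\sum_e\rho_e$ over $\rho\ge0$, subject to

$$\sum_e\rho_e\omega_e\varphi_e=\sum_e\omega_e\varphi_e \tag{1}$$

for each of the integrands

$$\varphi_e=1,\qquad E_ev\cdot E_ev',\qquad F_e(E_eu_i,\nu_i)\cdot E_ev,\qquad J_e(E_eu_i,\nu_i).$$

Here $v,v'\in W_k$ and $0\le i\le k$. The adjoint, gradient and sensitivity constraints of [1] may be added without affecting our results.

**Remark 1.** The program is feasible because $\rho=\mathbf 1$ satisfies (1). If $\dim W_k\le k+1$, then (1) consists of at most $2(k+2)^2$ equations. A vertex solution therefore uses at most that many elements.

### 3.3. Error estimation

Put $z_i=Z(u_i,\nu_i)$ and

$$P_k(\mu)=\operatorname{dist}\big(Z(\mu),\operatorname{span}\{z_0,\dots,z_k\}\big).$$

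This quantity is nonincreasing in $k$. It controls the projection and quadrature errors together, and the algorithm never has to compute it.

**Theorem 1.** *Under Assumptions 1–3 (Lipschitz elements, stability and analyticity), there is a constant $C_*=C_*(\alpha,L,M)$ such that*

$$|f(\mu)-m_k(\mu)|\le C_*P_k(\mu)\qquad\text{for all }\mu\in\mathcal D.$$

*The states $u_i$ need not be exact.*

*Proof.* See Appendix B. ∎

We now specify the samples. Set $\mu_0=\nu_0$. At step $k$, choose a candidate $\check\mu_k\in\mathcal D$ by any measurable rule that depends on the past, and put $s_k=\check\mu_k-\mu_k$. Draw $\xi_k$ uniformly from $\mathcal D$, independently of the past, and set

$$\nu_{k+1}=\check\mu_k+\delta_k(\xi_k-\check\mu_k),\qquad \mu_{k+1}\in\{\mu_k,\nu_{k+1}\}. \tag{2}$$

We consider two rules for the size of the perturbation:

$$\delta_k=\theta_k\max\{\|s_k\|,\delta_{k-1}\},\qquad\theta_k=\theta(k+1)^{-p}, \tag{3a}$$

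$$\delta_k=\delta\in(0,R/4]. \tag{3b}$$

In (3a), the constants $\theta\in(0,1/4]$, $p>0$ and $\delta_{-1}\in(0,1]$ are arbitrary. The perturbation is a vanishing fraction of the step unless the step has fallen below the previous perturbation.

**Theorem 2.** *Let $Z$ take values in any Banach space and satisfy Assumption 3 (analyticity). Let the samples follow (2), and let $\ell\ge1$ be an integer.*

*(a) Use rule (3a) and exact snapshots $z_i=Z(\nu_i)$. There is $K_0$, depending only on $\ell,\mathcal D,R,\theta,p,\delta_{-1}$, such that*

$$\mathbb P\Big(\max_{\mathcal D}P_{3K}\ge2^{-\ell}M\Big)\le\frac2K\qquad\text{for all }K\ge K_0 .$$

*In particular, $\max_{\mathcal D}P_k\to0$ almost surely.*

*(b) Use rule (3b), and suppose $\|z_i-Z(\nu_i)\|\le\eta M$ for all $i$. There is $C_R$, depending only on $R$, with the following property. If $n\ge1$ satisfies*

$$32n^2(w_n+\eta)<\Big(\frac{\delta}{2d}\Big)^{2C_R\ell}, \tag{4}$$

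*then*

$$\mathbb P\Big(\max_{\mathcal D}P_K\ge2^{-\ell}M\Big)\le e^{-K/8}\qquad\text{for all }K\ge8n .$$

*Proof.* See Appendix B. ∎

**Remark 2.** Suppose $w_n\asymp\exp(-bn^a)$. Even an optimal offline space needs dimension of order $\ell^{1/a}$ to reach accuracy $2^{-\ell}M$. By (b), an arbitrary perturbed path reaches it with high probability after $O\big((\ell\log(d/\delta))^{1/a}\big)$ snapshots. These snapshots need only $O(\ell\log(d/\delta))$ correct digits. Proposition 6 shows that the factor $\log(d/\delta)$ cannot be removed in general.

**Remark 3.** On a fixed mesh, the snapshot span stops growing for dimensional reasons. Theorem 2 does not use this fact, and neither $N$ nor $N_e$ enters its bounds.

## 4. A trust-region method that converges to local minimizers

### 4.1. Algorithm

EQP/TR builds its basis from the current primal and adjoint states and from proper orthogonal decomposition (POD) modes of earlier ones. It trains the quadrature at the current center, with constraints on the volume, residuals, gradient and objective. It then minimizes the quadratic Taylor model of the hyperreduced objective.

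The following method retains all training data, perturbs the trial point, and works with $m_k$ itself. Because rejected steps also improve the model, the radius need not shrink to zero.

**Algorithm 1.** Choose $\mu_0=\nu_0\in\mathcal D$, radii $0<\Delta_{\min}\le\Delta_0\le2$, and constants $\kappa\in(0,1]$ and $\eta_1\in(0,1/2]$. Solve the HDM at $\nu_0$. For $k=0,1,\dots$:

1. **Model update.** Build $m_k$ from all samples $\nu_0,\dots,\nu_k$ as in Section 3.
2. **Step computation.** Let $B_k=\{\mu\in\mathcal D:\|\mu-\mu_k\|\le\Delta_k\}$. Find $\check\mu_k\in B_k$ such that
$$\operatorname{pred}_k:=m_k(\mu_k)-m_k(\check\mu_k)\ge\kappa\Big(m_k(\mu_k)-\min_{B_k}m_k\Big). \tag{5}$$
3. **Evaluation.** Form $\nu_{k+1}$ by (2) and solve the HDM there.
4. **Acceptance and radius update.** If $f(\mu_k)-f(\nu_{k+1})\ge\eta_1\operatorname{pred}_k$, set $\mu_{k+1}=\nu_{k+1}$ and $\Delta_{k+1}=2\Delta_k$. Otherwise set $\mu_{k+1}=\mu_k$ and $\Delta_{k+1}=\max\{\Delta_k/2,\Delta_{\min}\}$.

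### 4.2. Convergence

**Theorem 3.** *Suppose Assumptions 1–3 hold (Lipschitz elements, stability and analyticity), and run Algorithm 1 with exact HDM solves.*

*(a) Under rule (3a), almost surely $m_k\to f$ uniformly on $\mathcal D$, and every limit point $\mu^\star$ of $(\mu_k)$ satisfies*

$$f(\mu^\star)\le f(\mu)\qquad\text{for all }\mu\in\mathcal D\text{ with }\|\mu-\mu^\star\|\le\Delta_{\min}. \tag{6}$$

*Thus $\mu^\star$ is a local minimizer. It is a global minimizer if $\Delta_{\min}\ge\operatorname{diam}\mathcal D$.*

*(b) Suppose also that $w_n\le A\exp(-bn^a)$ with $A,a,b>0$. Let $\varepsilon,\zeta\in(0,1/2]$, and use rule (3b) with $\delta\le\kappa\varepsilon R/(8M)$. With probability at least $1-\zeta$, the method reaches a center with $f(\mu_k)\le\min_{B_k}f+\varepsilon$ within*

$$C\left[\Big(\log\frac1\varepsilon\,\log\frac d\delta\Big)^{1/a}+\log\frac1{\varepsilon\zeta}\right]$$

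*HDM solves. The constant $C$ depends only on $\alpha,L,M,R,A,a,b,\kappa,\Delta_{\min}$.*

*Proof.* The objective is a linear functional of $Z(\mu)$ of norm at most one. Hence $|f|\le M$ and $|f(\nu_{k+1})-f(\check\mu_k)|\le M\delta_k/R$. Define

$$\epsilon_k=2C_*\max_{\mathcal D}P_k+M\delta_k/R,\qquad G_k=f(\mu_k)-\min_{B_k}f .$$

Theorem 1 and (5) give

$$f(\mu_k)-f(\nu_{k+1})\ge\operatorname{pred}_k-\epsilon_k,\qquad \operatorname{pred}_k\ge\kappa(G_k-\epsilon_k). \tag{7}$$

If $\operatorname{pred}_k\ge2\epsilon_k$, the step is therefore accepted, and it lowers $f$ by at least $\operatorname{pred}_k/2$. In all cases,

$$0\le\operatorname{pred}_k\le2\max\{\epsilon_k,\ f(\mu_k)-f(\mu_{k+1})\}. \tag{8}$$

(a) We have $\delta_k\le2\theta_k\to0$. By Theorem 2(a), $\epsilon_k\to0$ almost surely, and so $m_k\to f$ uniformly.

The sequence $f(\mu_k)$ is nonincreasing and bounded. Thus (8) gives $\operatorname{pred}_k\to0$, and then (7) gives $G_k\to0$.

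Let $\mu_k\to\mu^\star$ along a subsequence. Any $\mu\in\mathcal D$ with $\|\mu-\mu^\star\|<\Delta_{\min}$ eventually lies in $B_k$ along that subsequence, so $f(\mu^\star)\le f(\mu)$. Continuity of $f$ and convexity of $\mathcal D$ give (6).

(b) Take the least $\ell\ge1$ with $2C_*M2^{-\ell}\le\kappa\varepsilon/8$. Condition (4) with $\eta=0$ holds for some $n\le C(\ell\log(d/\delta))^{1/a}$. Put $K=8n+\lceil8\log(1/\zeta)\rceil$. By Theorem 2(b), with probability at least $1-\zeta$ we have $\epsilon_k\le\kappa\varepsilon/4$ for all $k\ge K$.

On this event, if $k\ge K$ and $G_k>\varepsilon$, then

$$\operatorname{pred}_k\ge\tfrac34\kappa G_k\ge2\epsilon_k .$$

So the step is accepted, $f$ falls by at least $\frac38\kappa G_k$, and the radius doubles.

After $\lceil\log_2(2/\Delta_{\min})\rceil$ consecutive steps of this kind, $B_k=\mathcal D$. From then on $G_k=f(\mu_k)-\min_{\mathcal D}f\le2M$. Each further step multiplies $G_k$ by at most $1-3\kappa/8$, until $G_k\le\varepsilon$. Adding the three counts proves the bound. ∎

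**Remark 4.** Condition (5) needs no HDM solves, but it is a nonconvex problem in $d$ variables, and Theorem 3 does not bound its arithmetic cost. Some such cost is to be expected, since deciding local minimality is NP-hard [17]. Line searches suffice for a weaker conclusion.

**Corollary 3.1.** *In the setting of Theorem 3(a), suppose the models $m_k$ have uniformly bounded third derivatives. Replace (5) by the requirement that $\check\mu_k$ be at least as good as exact line searches for $m_k$ in $B_k$ along two lines through $\mu_k$. The first has direction $\nabla m_k(\mu_k)$, and the second has the direction of an eigenvector for the least eigenvalue of $\nabla^2m_k(\mu_k)$. Then almost surely every interior limit point satisfies $\nabla f=0$ and $\nabla^2f\succeq0$.*

*Proof.* Uniform convergence and (8) still hold, so $\operatorname{pred}_k\to0$. Interpolation between the uniform norm and the third derivatives gives $m_k\to f$ in $C^2$ on compact subsets of the interior.

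Suppose one of the two conditions fails at an interior limit point. Along a subsequence, the corresponding search directions converge to a direction in which $f$ decreases strictly arbitrarily close to that point. Uniform convergence and $\Delta_k\ge\Delta_{\min}$ then bound $\operatorname{pred}_k$ away from zero along the subsequence, a contradiction. ∎

## 5. Counterexamples

In this section $\mathcal D$ is the unit ball. The first two examples are compatible with the first-order theorem of [1]. Their objectives can be modified outside $\mathcal D$ to be bounded below, without changing the iterates described here. Their hyperreduced objectives are quadratic, so they coincide with the Taylor models used by EQP/TR.

### 5.1. Influence of the quadrature training set

**Theorem 4.** *There are a constant $c>0$ and a problem with two parameters, eleven elements and a strict saddle at the origin for which the following holds. Run EQP/TR with the full state space as reduced basis and with the quadrature trained at the current center. Suppose that:*

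- *the volume tolerance is at most $c$;*
- *the gradient tolerance is at most $c\|\nabla f(\mu_k)\|$;*
- *each trial point is within $c\|s_k\|$ of the exact subproblem solution $\mu_k+s_k$.*

*Then $\mu_k\to0$ from every starting point $\mu_0=(x,y)$ with $|y|<x<\min\{c,\Delta_0\}$. This holds for all nonnegative values of the other tolerances and for every choice among optimal weights.*

*Proof.* **The problem.** Take a scalar state, with $E_eu=u$ and $F_e=u-1$. The objective will not depend on $u$. The primal, adjoint and sensitivity residual constraints then hold for all weights. Put

$$f(x,y)=\tfrac12(x^2-cy^2),\qquad H_t=\begin{pmatrix}8&2t\\2t&1\end{pmatrix}\quad(|t|\le1).$$

The contributions $j_e=\omega_eJ_e$ are as follows, and they sum to $f$.

- Two elements of volume $1/4$ contribute $j_\pm=\frac18\mu^TH_{\pm1}\mu$.
- Eight elements of volume $1/18$ contribute the eight functions $\pm1\pm x\pm y$.
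- One element of volume $1/18$ contributes $j_0=f-j_+-j_-$, for which $\partial_xj_0=-3x$.

**The weights.** Fix a center with $|y|<x<c$. Write $\tau_v\le c$ and $\tau_g\le2cx$ for the volume and gradient tolerances.

Let $\sigma$ be the total weight of the eight affine elements. Define $q$ and $t$ by $4q=\rho_++\rho_-$ and $4qt=\rho_+-\rho_-$. The model is

$$\tfrac q2\mu^TH_t\mu+\rho_0j_0+b_0+b_1x+b_2y,$$

where $(b_0,b_1,b_2)$ can be any point of $[-\sigma,\sigma]^3$. The weighted volume is $v=q+(\sigma+\rho_0)/18\ge1-\tau_v$. The cost in the linear program is

$$\sum_e\rho_e=4v+\tfrac79(\sigma+\rho_0).$$

Set $h_t=8x+2ty\in[6x,10x]$. The first component of the gradient constraint implies $qh_t-3x\rho_0-\sigma\le x+\tau_g$. Substituting for $q$ gives

$$\sigma\ge\psi(h_t)-4x\rho_0,\qquad \psi(h)=\frac{(1-\tau_v)h-x-\tau_g}{1+h/18}.$$

The function $\psi$ is strictly increasing, and

$$\sum_e\rho_e\ge4v+\tfrac79\big(\psi(h_t)+(1-4x)\rho_0\big). \tag{9}$$

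The right side is smallest exactly when $v=1-\tau_v$, $\rho_0=0$, and $t$ minimizes $h_t$.

For small $c$, this smallest value is attained by feasible weights. Take $\sigma=\psi(h_t)\in[4x,10x]$ and $b_1=-\sigma$. Matching $\partial_yf$ exactly requires $|b_2|\le(3+c)x\le\sigma$. Matching $f$ exactly requires $|b_0|=O(x^2)\le\sigma$.

Every optimal solution therefore has $\rho_0=0$ and $q=1-O(c)$. It also has $t=-\operatorname{sign}y$ whenever $y\ne0$.

**The step.** The model has Hessian $qH_t\succ0$. Its gradient at the center is $(x,0)+O(cx)$. With $\beta=(8-4t^2)^{-1}\in[1/8,1/4]$, the step to its minimizer is

$$s=-\beta x\,(1,-2t)+O(cx). \tag{10}$$

This step is shorter than $x$, so it lies in the trust region whenever $x<\Delta_k$.

If $y\ne0$, then $y+2\beta tx=y-\frac x2\operatorname{sign}y$, which has modulus at most $x/2$. The same bound holds for $y=0$ and any $t$. The trial point $(x',y')$ thus satisfies

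$$\tfrac34x-O(cx)\le x'\le\tfrac78x+O(cx),\qquad |y'|\le\tfrac12x+O(cx).$$

The predicted reduction is $\frac12\beta x^2+O(cx^2)$, and the actual reduction is $\frac12\beta(2-\beta)x^2+O(cx^2)$.

All implied constants are absolute. For small $c$ the reduction ratio exceeds one, so the step is accepted and the radius does not decrease. Moreover, $|y'|<x'$ and $0.7x\le x'\le0.9x$. Induction completes the proof. ∎

**Remark 5.** Rule (3a) alone does not remove this trap. For small $c$, (10) gives $x_k/9\le\|s_k\|\le0.6x_k$, and hence $\|s_k\|\ge\|s_{k-1}\|/8$. If $\theta\le\min\{c/2,1/8\}$ and $\delta_{-1}\le x_0/9$, induction gives $2\delta_k\le c\|s_k\|$. Theorem 4 then applies to every realization of the perturbations.

### 5.2. Influence of the perturbation and of basis truncation

Consider one element, so that there is no hyperreduction, and let $u\in\mathbb R^d$. Take

$$r(u,\mu)=u-\mu,\qquad j(u,\mu)=\tfrac12\mu^TS\mu-\tfrac12\|u\|^2,\qquad S=\operatorname{diag}(\tfrac12,2,\dots,2). \tag{11}$$

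The objective has Hessian $\operatorname{diag}(-\frac12,1,\dots,1)$, so the origin is a well-conditioned strict saddle. The adjoint state is $-u^\star$, so adjoint snapshots add nothing to the span of the primal ones.

Call a truncation rule *equivariant* if applying an orthogonal map to all computed states applies the same map to the selected space. POD and sliding windows are equivariant.

**Theorem 5.** *Consider problem (11) with exact subproblem solves and bases built from primal and adjoint snapshots.*

*(a) Use no perturbation, and suppose $\|\mu_0\|\le\Delta_0$ and $(e_1\cdot\mu_0)^2<\|\mu_0\|^2/3$. Then EQP/TR and Algorithm 1 reach the saddle in one step and remain there, even if all snapshots are kept.*

*(b) Run Algorithm 1 with rule (3a), $\delta_{-1}\le\Delta_{\min}$, and $\mu_0$ uniform in $\delta_{-1}\mathcal D$. Replace $W_k$ by an equivariant truncation of dimension at most $d/24$ that contains the current state. There is an absolute constant $c>0$ such that, for every $K$, with probability at least $1-3Ke^{-cd}$,*

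$$\|\mu_k\|\le4^{-k}\quad\text{and}\quad f(\mu_k)>f(0)\qquad\text{for all }k<K .$$

*Proof.* Let $\Pi_W$ be the orthogonal projector onto $W$. The reduced objective is $\frac12\mu^T(S-\Pi_W)\mu$. Since $S^{-1}=\frac12I+\frac32e_1e_1^T$,

$$S-\Pi_W\succ0\iff\|\Pi_WS^{-1}\Pi_W\|<1\iff\|\Pi_We_1\|^2<\tfrac13 . \tag{12}$$

When (12) holds, the unique minimizer of the model is the origin.

(a) The first basis spans $\mu_0$ and satisfies (12). The step to the origin has equal actual and predicted reductions, so it is accepted. All later states vanish, and (12) continues to hold.

(b) Write $\mu_0=\delta_{-1}\xi_{-1}$. Define a comparison sequence by

$$\bar\mu_k=\bar\delta_{k-1}\xi_{k-1},\qquad\bar\delta_{-1}=\delta_{-1},\qquad\bar\delta_k=\theta_k\bar\delta_{k-1}.$$

Let $\bar W_k$ be the truncated spaces built from it. The sequence is rotation invariant in law. Conditionally on its dimension, each $\bar W_k$ is therefore a uniformly random subspace.

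Concentration on the sphere [18] gives $\mathbb P(\|\Pi_{\bar W_k}e_1\|^2>1/6)\le2e^{-cd}$. Also $\mathbb P(\|\xi_{k-1}\|<1/2)=2^{-d}$. With the stated probability, neither event occurs for any $k<K$.

On this event we show by induction that the algorithm follows the comparison sequence. By (12), $\check\mu_k=0$. Since $\|s_k\|=\|\mu_k\|\le\delta_{k-1}$, we get $\delta_k=\bar\delta_k$ and $\nu_{k+1}=\bar\mu_{k+1}$. Because $\mu_k\in\bar W_k$,

$$\operatorname{pred}_k=f(\mu_k)=\tfrac12\|\mu_k\|^2-\tfrac34(e_1\cdot\mu_k)^2\ge\tfrac38\|\mu_k\|^2\ge\tfrac3{32}\delta_{k-1}^2 .$$

On the other hand, $f(\nu_{k+1})\le\delta_k^2/2\le\delta_{k-1}^2/32$. The reduction ratio is at least $2/3$, so the step is accepted. Both claimed bounds follow. ∎

Without truncation, the perturbed method almost surely has an exact model of (11) after $d$ samples. Truncation thus turns a linear delay into an exponential one. Including all $d$ initial sensitivities, an option in [1], also resolves this example, but it has no effect on Theorem 4.

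### 5.3. Sharpness of the sampling estimate

Let $d\ge2$, and let $x,y$ denote the first two coordinates of $\mu$. Define

$$Z(\mu)=\big((x/4)^i,(y/4)^i\big)_{i\ge0}\in\ell^\infty .$$

Cauchy's estimate gives Assumption 3 with $M=R=1$, and $w_{2n}\le4^{-n}$. Fix $k\ge1$. Use rule (3b) with $\nu_0=-(1-\delta)e_1$ and candidates $\check\mu_{i-1}=(-1+2i/k)e_1$ for $1\le i\le k$.

**Proposition 6.** *Suppose the first two coordinates of $\delta\xi_0,\dots,\delta\xi_{k-1}$ have modulus at most $\sigma$, where $0<\sigma\le1/(4k)$. Then*

$$\max_{\mathcal D}P_k\ge4^{-q-1},\qquad q=\left\lceil\frac{4k}{\log(1/\sigma)}\right\rceil .$$

*Proof.* The coordinates $(x_i,y_i)$ of the samples satisfy $|x_i-x_j|\ge|i-j|/k$ and $|y_i|\le\sigma$. Let $h(x)=\sum_{j\le k}h_jx^j$ interpolate the values $(y_i/4)^q$ at the points $x_i$. Lagrange's formula gives

$$\sum_j|h_j|4^j\le\sigma^q\sum_{i=0}^k\frac{(5k)^k}{i!\,(k-i)!}\le\sigma^q(10e)^k\le1 .$$

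Hence $g(\mu)=(y/4)^q-h(x)$ is a linear functional of $Z(\mu)$ of norm at most $2$, and it vanishes at every sample. It follows that $|g|\le2P_k$. Since $g(e_2)-g(0)=4^{-q}$, the bound follows. ∎

The coordinate bound always holds with $\sigma=\delta$. It holds with $\sigma=\delta d^{-1/4}$ with probability at least $1-4ke^{-\sqrt d/2}$. Whenever this $\sigma$ is at most $1/(4k)$, the error is then at least a constant times $\exp(-Ck/\log(d/\delta))$. This matches Theorem 2(b) for $a=1$, up to the constant in the exponent.

## 6. Conclusion

First-order convergence of on-the-fly hyperreduction does not depend on how much of the optimization history is retained. Local minimality does. A quadrature rule trained at one point can steer the iterates into a strict saddle, and a truncated basis can hold them near one for an exponentially long time.

For analytic problems with stable models, full memory and vanishing perturbations make the on-the-fly model accurate on the whole domain. With sufficiently accurate subproblem solves, its limit points are then local minimizers almost surely.

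The theory has limitations. As in [1], stability must be assumed unless the elements are monotone, and we do not verify it for the Euler or Navier–Stokes equations. The quadrature constraints are imposed exactly. The analysis of rule (3a) uses exact snapshots, and its constant $K_0$ may grow rapidly with $d$. Only rule (3b) comes with a bound that tolerates inexact snapshots.

## Appendix A. Regularity and stability assumptions

**Assumption 1 (Lipschitz elements).** The functions $F_e$ and $J_e$ are continuous. For all $e$, all $\mu\in\mathcal D$ and all arguments $a,b$,

$$|F_e(a,\mu)-F_e(b,\mu)|\le L|a-b|,\qquad |J_e(a,\mu)-J_e(b,\mu)|\le L(1+|a|+|b|)\,|a-b| .$$

**Assumption 2 (stability).** There is $\alpha>0$ such that, for every generated model and every $\mu\in\mathcal D$, the state $\tilde u_k(\mu)$ exists and

$$\|\tilde r_k(w,\mu)-\tilde r_k(w',\mu)\|_{W_k^*}\ge\alpha\|w-w'\|\qquad\text{for all }w,w'\in W_k .$$

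**Assumption 3 (analyticity).** The map $\mu\mapsto Z(\mu)$ is smooth near $\mathcal D$. There are $M>0$ and $R\in(0,1]$ such that

$$\|D^nZ(\mu)[v,\dots,v]\|\le Mn!R^{-n}\qquad\text{for all }\mu\in\mathcal D,\ v\in\mathcal D-\mathcal D,\ n\ge0 .$$

**Remark 6.** Assumption 2 is the counterpart of (AR8)–(AR9) in [1]. It holds automatically if

$$(F_e(a,\mu)-F_e(b,\mu))\cdot(a-b)\ge\alpha|a-b|^2$$

for all elements. Indeed, the second family of constraints in (1) then makes $\tilde r_k$ strongly monotone on $W_k$ with constant $\alpha$.

Assumption 3 follows from Cauchy's estimate when $Z$ has a bounded holomorphic extension to a complex neighborhood of $\mathcal D$. Our bounds are uniform over any family of meshes with common constants in these assumptions and, where it is used, in the width bound.

## Appendix B. Proof of the error estimates

### B.1. Proof of Theorem 1

Choose coefficients $c_i$ with $\|Z(\mu)-\sum_ic_iz_i\|=P:=P_k(\mu)$, and note that $P\le M$. Put

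$$w=\sum_ic_iu_i\in W_k,\qquad b_e=\sum_ic_iF_e(E_eu_i,\nu_i).$$

Writing $u^\star=u^\star(\mu)$, we have

$$|E_e(w-u^\star)|\le P,\qquad|b_e-F_e(E_eu^\star,\mu)|\le P,\qquad|b_e-F_e(E_ew,\mu)|\le(L+1)P .$$

Let $v\in W_k$ have unit norm. By (1) and the Cauchy–Schwarz inequality, $\sum_e\rho_e\omega_e|E_ev|\le1$. By (1) and the equation $r(u^\star,\mu)=0$,

$$\Big|\sum_e\rho_e\omega_e\,b_e\cdot E_ev\Big|=\Big|\sum_e\omega_e\,b_e\cdot E_ev\Big|\le P .$$

Hence $|\tilde r_k(w,\mu)[v]|\le(L+2)P$. Stability gives $\|\tilde u_k(\mu)-w\|\le(L+2)P/\alpha$. The weights preserve the norm on $W_k$ and the total volume, so

$$\Big(\sum_e\rho_e\omega_e|E_e(\tilde u_k(\mu)-u^\star)|^2\Big)^{1/2}\le C'P,\qquad C'=1+\frac{L+2}\alpha .$$

Assumption 1 and the bound $|E_eu^\star|\le M$ now yield

$$|m_k(\mu)-\tilde j_k(u^\star,\mu)|\le LC'(1+2M+C'M)P .$$

Finally, the quadrature is exact for the integrand $\sum_ic_iJ_e(E_eu_i,\nu_i)$, which is uniformly within $P$ of $J_e(E_eu^\star,\mu)$. Thus $|\tilde j_k(u^\star,\mu)-f(\mu)|\le2P$. Adding the last two estimates proves the theorem. ∎

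### B.2. Three lemmas

**Lemma 1.** *Let $h$ be a smooth Banach-valued function on a compact interval $I$, with $\|h^{(n)}\|\le n!R^{-n}$ for some $n\ge1$. If $E\subset I$ is closed and $|E|\ge\lambda|I|>0$, then*

$$\max_I\|h\|\le(2e/\lambda)^n\max_E\|h\|+(|I|/R)^n .$$

*Proof.* For $1\le i\le n$, let $t_i$ be the least $t$ with $|E\cap(-\infty,t]|=i\lambda|I|/n$. Then $t_i\in E$ and $|t_i-t_j|\ge|i-j|\lambda|I|/n$. The Lebesgue constant of these nodes on $I$ is at most

$$\sum_{i=1}^n\frac{(n/\lambda)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(2n/\lambda)^{n-1}}{(n-1)!}\le(2e/\lambda)^n .$$

Compose $h$ with an arbitrary functional of norm one, and apply Lagrange's formula with remainder. ∎

The next lemma shows that an error anywhere in the domain is likely to be visible at a perturbed point.

**Lemma 2.** *There is $C_R$, depending only on $R$, with the following property. Let a Banach-valued function $g$ satisfy Assumption 3 with $M=1$, and suppose $\max_{\mathcal D}\|g\|\ge2^{-\ell}$ for an integer $\ell\ge1$. Let $y\in\mathcal D$, $0<\delta\le R/4$ and $0<\lambda<1$. If $\nu$ is uniform in $\mathcal D_\delta=y+\delta(\mathcal D-y)$, then*

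$$\mathbb P\Big(\|g(\nu)\|\le(\delta\lambda/d)^{C_R\ell}\Big)\le\lambda .$$

*Proof.* All constants in this proof depend only on $R$.

*Step 1: from $\mathcal D$ to $\mathcal D_\delta$.* Let $x$ maximize $\|g\|$ on $\mathcal D$, and put

$$S(t)=\max_{0\le s\le t}\|g(y+s(x-y))\|,\qquad0\le t\le1 .$$

Suppose $t\ge R/2$ and $S(t)\ge2^{-l}$ for an integer $l\ge1$. We claim that $S(t-R/4)\ge2^{-9l}$. This is clear if the maximum is attained in $[0,t-R/2]$. Otherwise apply Lemma 1 to $I=[t-R/2,t]$ and its left half, with $n=l+1$. It gives

$$S(t-R/4)\ge(8e)^{-l-1}\ge2^{-9l}.$$

Starting from $t=1$, at most $4/R$ such steps give $S(R/2)\ge2^{-C_1\ell}$, with $C_1$ an integer.

Now apply Lemma 1 to $I=[0,R/2]$ and $E=[0,\delta]$, with $n=C_1\ell+1$. Since $\delta\le1/4$,

$$\max_{\mathcal D_\delta}\|g\|\ge S(\delta)\ge\Big(\frac{\delta}{4e}\Big)^{C_1\ell+1}\ge\delta^{6C_1\ell}.$$

*Step 2: from the maximum to a random point.* Let $E\subset\mathcal D_\delta$ be closed, with relative volume at least $\lambda$. Use polar coordinates about a maximizer of $\|g\|$ on $\mathcal D_\delta$. On each normalized chord the radial density is $d\,t^{d-1}\le d$. Hence $E$ occupies a fraction at least $\lambda/d$ of some chord from the maximizer.

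This chord has the form $\{x'+tv:0\le t\le\delta\}$ with $v\in\mathcal D-\mathcal D$. Lemma 1 gives, for every $n\ge1$,

$$\delta^{6C_1\ell}\le(2ed/\lambda)^n\max_E\|g\|+(\delta/R)^n .$$

Since $\delta\le R/4$, the ratio $\log(1/\delta)/\log(R/\delta)$ is bounded in terms of $R$. So some $n\le C_2\ell$ makes the last term at most half of the left side. It follows that $\max_E\|g\|>(\delta\lambda/d)^{C_R\ell}$ for a suitable $C_R$.

The sublevel set in the statement is closed, so its relative volume is less than $\lambda$. ∎

The last lemma limits how often a snapshot can be far from its predecessors. Its proof follows the determinant argument of [12].

**Lemma 3.** *Let $z_1,\dots,z_{2n}$ have norm at most $2$ and lie within $w$ of a subspace of dimension at most $n$. If each $z_i$ is at distance at least $\tau$ from $\operatorname{span}\{z_j:j<i\}$, then $\tau^2\le8n^2w$.*

*Proof.* By the Hahn–Banach theorem, there are functionals $\phi_i$ of norm at most one with $\phi_i(z_i)\ge\tau$ and $\phi_i(z_j)=0$ for $j<i$. The matrix $G=(\phi_i(z_j))$ is triangular, so $|\det G|\ge\tau^{2n}$.

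Its entries are at most $2$ in modulus, so $\|G\|\le4n$. It is also entrywise within $w$ of a matrix of rank at most $n$. Its $n$ smallest singular values are therefore at most $2nw$. Hence $|\det G|\le(8n^2w)^n$. ∎

### B.3. Proof of Theorem 2

Normalize $M=1$. Conditionally on the past at step $k$, the function $P_k$ is the norm of $Z$ in the quotient space by $\operatorname{span}\{z_0,\dots,z_k\}$. The quotient map has norm at most one, so Lemma 2 applies to $P_k$ at $\nu_{k+1}$.

Lemma 3 may be applied to any subsequence of snapshots, because discarding predecessors can only increase the distances.

**Part (b).** Put $\tau=(\delta/(2d))^{C_R\ell}$. Condition (4) implies $\eta<\tau/2$. If $P_k(\nu_{k+1})>\tau$, then $z_{k+1}$ is at distance at least $\tau/2$ from the span of its predecessors. By Lemma 3 and (4), this happens for fewer than $2n$ indices.

Let $X_k=1$ if $\max P_k<2^{-\ell}$ or $P_k(\nu_{k+1})>\tau$, and let $X_k=0$ otherwise. Lemma 2 with $\lambda=1/2$ gives $\mathbb P(X_k=1\mid\text{past})\ge1/2$.

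If $\max P_K\ge2^{-\ell}$, then monotonicity of $P_k$ gives $\sum_{k<K}X_k<2n\le K/4$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-K/8}$.

**Part (a).** Throughout, "large $K$" means larger than a constant that depends only on the quantities listed in the theorem.

*Step 1: approximation by Taylor coefficients.* For an integer $q\ge1$, put $n_q=\binom{q-1+d}{d}$. By Taylor's theorem, for each $\mu\in\mathcal D$ there is a space $Y_\mu$ of dimension at most $n_q$ such that

$$\operatorname{dist}(Z(\nu),Y_\mu)\le C_q\|\nu-\mu\|^q\qquad(\nu\in\mathcal D). \tag{13}$$

The constant $C_q$ depends only on $q$, $\mathcal D$ and $R$. Covering $\mathcal D$ by small balls shows that $w_n=O(n^{-q/d})$ for every $q$.

*Step 2: reduction to a deterministic statement.* For large $K$, we have $K\ge d$ and $\delta_k\le R/4$ for all $k\ge K$. Write $\delta_k=K^{-t_k}$ and $Q=\lceil3C_R\ell\rceil$.

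Apply Lemma 2 with $\lambda=K^{-2}$ at each step $k\in[K,3K)$ at which $\max P_k\ge2^{-\ell}$. With probability at least $1-2/K$, either $\max P_{3K}<2^{-\ell}$ or

$$P_k(\nu_{k+1})\ge K^{-Q(t_k+1)}\qquad\text{for all }K\le k<3K . \tag{14}$$

It remains to show that (14) is impossible for large $K$. Assume that it holds.

For large $K$ and $k<3K$, we have $\theta_k\ge K^{-2p}$. Rule (3a) then gives

$$t_k\le t_{k-1}+2p,\qquad0\le t_k\le K^2,\qquad\|\nu_{k+1}-\mu_k\|\le\|s_k\|+2\delta_k\le3K^{2p-t_k}. \tag{15}$$

Fix

$$q=24Q+4,\qquad T=2n_q,\qquad\Lambda=2pT+8p+4 .$$

Call an index $k$ *deep* if $t_k\ge\Lambda$, and *shallow* otherwise.

*Step 3: the path cannot remain at one small scale.* We claim that for every deep $k\in[K,3K-T]$, there is $i\in(k,k+T)$ with $t_i<t_k/2$.

Otherwise, (15) gives $t_k/2\le t_i\le2t_k$ for all $k\le i<k+T$. For $K\ge3T$, the samples $\nu_{k+1},\dots,\nu_{k+T}$ then lie within distance

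$$3TK^{2p-t_k/2}\le K^{-t_k/4}$$

of $\mu_k$. By (14), each of their snapshots is at distance at least $K^{-3Qt_k}$ from the span of its predecessors. Lemma 3 and (13) imply

$$K^{-6Qt_k}\le8n_q^2C_qK^{-qt_k/4}.$$

This says $K^{t_k}\le8n_q^2C_q$, which is false for large $K$. The claim follows.

*Step 4: the path cannot return often to large scales.* Since $t_k\le K^2$, repeated use of Step 3 leads from any index in $[K,2K]$ to a shallow index within $3T\log_2K$ steps. For large $K$, the interval $[K,3K)$ therefore contains at least $2\lfloor\sqrt K\rfloor$ shallow indices.

At each of them, the distance in (14) is at least $K^{-Q(\Lambda+1)}$. Lemma 3 gives

$$K^{-2Q(\Lambda+1)}\le8K\,w_{\lfloor\sqrt K\rfloor}.$$

By Step 1, the widths decay faster than every power, so this is false for large $K$.

Thus (14) is impossible, and the probability bound follows. Since $\ell$ is arbitrary, $\max P_k\to0$ in probability. The sequence is nonincreasing, so it also converges almost surely. ∎
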